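\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Limits of Being Picky: A Sample--Depth Trade-off\\ for Filtered Asynchronous SGD on Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much asynchronous SGD can gain by choosing which stale gradients to discard, as the Picky SGD algorithm of Cohen et al.\ (2021) does. Consider a $\beta$-smooth convex objective with noise variance $\sigma^2$, initial distance $R$ and target accuracy $\epsilon$. Let $N=\sigma^2R^2/\epsilon^2$, let $K=\beta R^2/\epsilon$ be large, and let $D$ be the \emph{depth} of the delay sequence: the length of its longest chain of dependent updates.

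We construct a high-dimensional instance on which, for every delay sequence with $D\le cK$, every discarding rule and every non-increasing learning rate, one of the first $T$ iterates can be $\epsilon$-optimal only if $TD=\Omega(NK)$. The rule may know the objective and all future noise. When $N\ge K^{3/2}$, suitably designed delay sequences attain this trade-off up to logarithmic factors, at all depths between $\sqrt K$ and $K$.

For a fixed delay $\tau$ with $N/K\le\tau\le cN$, we strengthen the bound to $T=\Omega(N^{1/4}(\tau K)^{3/4})$, and we prove $T=\Omega(\sqrt{N\tau K})$ for arbitrary non-negative step sizes. Picky SGD visits an $\epsilon$-optimal iterate in $O(N)$ steps when $\tau=O(N/K)$. No other filter or choice of non-negative step sizes extends this range in the worst case, although explicit momentum does.
\end{abstract}

\section{Introduction}

The simplest parameter server keeps one vector. When a stochastic gradient $g_t$ arrives, computed at some earlier iterate $x_{t-d_t}$, the server performs the update
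\begin{equation}\label{eq:run}
x_{t+1}=x_t-\eta_tg_t,\qquad \eta_t\ge0,
\end{equation}
and never applies $g_t$ again. Much of the work on robustness to delays concerns the choice of $\eta_t$, and in particular when to set it to zero.

\citet{cohen2021} showed that a very simple choice is effective. Their algorithm, Picky SGD, uses a constant step size and discards $g_t$ if $x_{t-d_t}$ is far from $x_t$. For a smooth convex objective, write
\[
N=\frac{\sigma^2R^2}{\epsilon^2},\qquad K=\frac{\beta R^2}{\epsilon}.
\]
They prove that, with probability at least $1/2$, some iterate is $\epsilon$-optimal within
\begin{equation}\label{eq:picky}
O\big(N+(\tau+1)K\big)
\end{equation}
steps, where $\tau$ is the average delay. Delays up to order $N/K$ thus cost only a constant factor.

Their companion non-convex rate matches lower bounds in closely related models \citep{tyurin2023}. The convex rate leaves room: accelerated mini-batching needs only $O(N+(\tau+1)\sqrt K)$ steps \citep{woodworth2018,attia2025}. That method is not of the form \eqref{eq:run}, since its momentum applies each sample many times. Could a better rule for picking gradients close the gap?

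There are two reasons to think that it could. By accepting many gradients computed at one point, a filter takes a long step, and long steps accelerate gradient descent \citep{altschuler2025}. By accepting gradients from many old points, it obtains an implicit momentum \citep{mitliagkas2016}. A lower bound must account for both effects, and for filters that react to the trajectory.

\subsection{Contribution}

Call a run of \eqref{eq:run} \emph{picky} if its non-zero step sizes are non-increasing. This covers any discarding rule combined with a constant or decaying learning rate. As in \citet{cohen2021}, a run succeeds if one of its iterates is $\epsilon$-optimal. Below, $c>0$ is a small absolute constant and $K$ exceeds a large one. The lower bounds use dimension $O(T^2)$.

Our main result is a trade-off between the number of gradients $T$ and the depth $D$ of the delay sequence. On a single instance, and for \emph{every} delay sequence with $D\le cK$, a picky run can succeed only if
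\[
T\cdot D=\Omega(NK).
\]
General algorithms face no such trade-off: for $N\ge\sqrt K$ they achieve $T=O(N)$ and $D=O(\sqrt K)$ simultaneously. For picky runs, each factor saved in depth below $K$ is paid for in samples, whatever mechanism produces the saving.

We then show that this exchange rate is the right one. If $N\ge K^{3/2}$, as is the case for fixed $\beta,\sigma,R$ and small $\epsilon$, then for every target depth between $\sqrt K$ and $K$ there is a delay sequence on which constant-step SGD attains the trade-off up to logarithmic factors.

Finally, a fixed delay $\tau$ admits stronger bounds. Let $\varrho=(\tau+1)K/N$ measure how far the delay exceeds the threshold in \eqref{eq:picky}. For $N/K\le\tau+1\le cN$, the number of steps is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Picky SGD & $O(N\varrho)$ & \citet{cohen2021}\\
Any picky run & $\Omega(N\varrho^{3/4})$ & this paper\\
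Any run of \eqref{eq:run} & $\Omega(N\varrho^{1/2})$ & this paper\\
Unrestricted algorithms & $\Theta(N+N\varrho/\sqrt K)$ & \citet{woodworth2018}\\
\hline
\end{tabular}
\end{center}
So Picky SGD already tolerates the largest possible order of delay among methods of the form \eqref{eq:run}. For fixed $\beta,\sigma,R$, this order is $\sqrt T$, compared with $T^{3/4}$ for unrestricted algorithms.

\subsection{Additional related work}

Other rules for discarding or down-weighting stale gradients appear in \citet{koloskova2022}, \citet{mishchenko2022}, \citet{feyz2023} and \citet{maranjyan2025}. To our knowledge, the best previous lower bounds covering all such rules with arbitrary tuning are those for much larger classes of algorithms, namely $T=\Omega(N)$ and $D=\Omega(\sqrt K)$ \citep{woodworth2018,arjevani2020}. We take the notion of depth from the first of these papers. The limitations of unfiltered constant-step SGD are studied by \citet{alistarh2018}, \citet{stich2021} and \citet{attia2025}.

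Without noise or delays, the limits of prescribed step-size schedules are now well understood \citep{ma2026,ye2026,jeong2026}. Those bounds allow the function to depend on the schedule, whereas one function defeats all schedules here. The idea of penalizing a long step by making it overshoot comes from this literature; see also \citet{kornowski2024}. Our Lemma~\ref{lem:concentrate} is a delayed relative of an inequality of \citet{tsai2026}, which bounds the sum of the step sizes in terms of the largest one.

For SGD without delays, a recent preprint studies the allocation of batches to long steps \citep{samplecost}. \citet{shen2026} use high-dimensional noise to control all adaptive choices on a single event, as we do. Their subject is averaging and batching for quadratics with prescribed learning rates.

Our matching example builds on the observation that staleness acts as momentum \citep{mitliagkas2016}. It applies the method of \citet{nesterov1983} to an inexact inner solver, following \citet{monteiro2013} and \citet{lin2015}. The task specific to our setting is to keep the noise small when every application of a gradient requires a fresh sample.

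\section{Setup and Basic Definitions}

\subsection{Stochastic convex smooth optimization}

An \emph{instance} consists of a convex function $f:\R^d\to\R$ with $\beta$-Lipschitz gradient and a minimizer $x_\star$, an initial point with $\norm{x_1-x_\star}\le R$, and an unbiased gradient oracle with variance at most $\sigma^2$. The parameters $\beta,\sigma,R,\epsilon$ are positive. A run of $T$ steps \emph{succeeds} if $f(x_t)-f(x_\star)\le\epsilon$ for some $t\le T+1$.

\subsection{Asynchronous delay model}

We use the model of \citet{cohen2021}. Step $t$ has a delay $0\le d_t<t$ and a \emph{read index} $r_t=t-d_t$. It receives
\[
g_t=\nabla f(x_{r_t})+\xi_t,
\]
where $\E\xi_t=0$ and $\E\norm{\xi_t}^2\le\sigma^2$ conditionally on the past.

Write $s\prec t$ if $s<r_t$, that is, if the point read by step $t$ includes update $s$. The \emph{level} $\ell(t)$ is the number of steps in a longest $\prec$-chain ending at $t$. The \emph{depth} is $D=\max_t\ell(t)$. We have $\ell(t)=1+\max_{s<r_t}\ell(s)$, where an empty maximum is zero. This gives two facts:
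\begin{itemize}
\item[(L1)] If $r_t\ge r_{t'}$, then $\ell(t)\ge\ell(t')$.
\item[(L2)] The point $x_{r_t}$ includes only updates of level less than $\ell(t)$.
\end{itemize}
Under a \emph{fixed delay} $\tau$, meaning $r_t=\max\{1,t-\tau\}$, the levels are consecutive blocks of $\tau+1$ steps and $D=\lceil T/(\tau+1)\rceil$. The \emph{mass} of a set of steps is the sum of their step sizes.

\section{The Hard Instance and Main Results}\label{sec:instance}

Assume $K\ge100$, and set
\begin{equation}\label{eq:params}
\mu=\frac{50\epsilon}{R^2}\le\frac\beta2,\qquad \Theta=\frac1{2\mu},
\qquad\text{so that}\qquad
\beta\Theta=\frac K{100},\qquad \sigma^2\Theta^2=\frac{NR^2}{10^4}.
\end{equation}
For a parameter $\kappa\in\{\mu,\beta/2\}$ and $M=200T^2$, define
\[
f(z,y^0,\ldots,y^M)=\frac\mu2z^2+\sum_{i=0}^M\phi(y^i),
\qquad
\phi(y)=\begin{cases}\kappa y^2/2,&y\ge0,\\ \mu y^2/2,&y<0.\end{cases}
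\]
This function is convex, $\beta$-smooth and minimized at the origin. Initially $z=y^0=R/2$, and all other coordinates are zero. The noise is
\[
\xi_t=\frac\sigma{\sqrt2}\,(\mathbf e_{I_t}-\mathbf e_{J_t}),
\]
where $\mathbf e_i$ is the unit vector of coordinate $y^i$, and all $I_t,J_t$ are independent and uniform on $\{1,\ldots,M\}$. It has mean zero and norm at most $\sigma$, and it does not depend on the query point. Let $\mathcal E$ be the event that the $2T$ indices are distinct. Then $\Pr(\mathcal E)\ge1-2T^2/M=0.99$.

The case of interest is $\kappa=\beta/2$. Each accepted sample moves a new coordinate slightly into the steep side of $\phi$. If steps of total mass $h\gg1/\beta$ read the iterate before this displacement is corrected, they all push the coordinate back. It lands on the flat side, about $\beta h$ times farther from zero than it started, and there it decays very slowly. A shallow successful run cannot avoid such heavy reads.

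\begin{theorem}\label{thm:main}
Let $K\ge6400$ and $\kappa=\beta/2$. On the event $\mathcal E$, the following holds simultaneously for all delay sequences of length $T$ and depth $D\le K/6400$, and for all picky runs. If the run succeeds, then
\[
TD\ge10^{-10}NK.
\]
\end{theorem}

Since the event is fixed before the run is chosen, the step sizes and the delays may depend on $f$ and on the entire noise sequence. The next theorem shows that the dependence on $D$ is optimal up to logarithms.

\begin{theorem}\label{thm:upper}
Let $1\le n\le\sqrt K$ be a power of two, and let $\Lambda=\log_2(2n)$. There are a deterministic delay sequence with
\[
D\le96\Lambda^4K/n,\qquad T\le360\Lambda\,(Nn+Kn^2),
\]
and a step size $\eta$, such that the run with $\eta_t\equiv\eta$ succeeds with probability at least $1/2$ on every instance with the given parameters. In particular, $TD=O(\Lambda^5NK)$ if $N\ge Kn$.
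\end{theorem}

The delays in Theorem~\ref{thm:upper} are designed to be helpful. A fixed delay is less favorable.

\begin{theorem}\label{thm:fixed}
Consider a fixed delay $\tau$, and let $b=\tau+1$. Suppose that $K\ge10^6$ and $N/K\le b\le N/10^4$. In each case below there is an instance of dimension $O(T^2)$, with the noise defined above, for which the conclusion holds with probability at least $0.99$.
\begin{enumerate}
\item[(a)] If $T\le10^{-5}\sqrt{NbK}$, then no run with non-negative step sizes succeeds. Here the objective is quadratic.
\item[(b)] If $T\le10^{-5}N^{1/4}(bK)^{3/4}$, then no picky run succeeds.
\end{enumerate}
\end{theorem}

A fixed delay $\tau$ has average at most $\tau$, so Theorem~\ref{thm:fixed} limits every guarantee stated in terms of the average delay. For $b>N/10^4$, the known bound $\Omega(b\sqrt K)$ is already of at least the order in part~(a).

\section{Analysis}

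In this section we prove Theorems~\ref{thm:main} and~\ref{thm:fixed}. Fix noise in $\mathcal E$ and a successful run. From here on the argument is deterministic.

Setting the step sizes after the successful iterate to zero preserves pickiness, so we may assume that $f(x_{T+1})\le\epsilon$. Since $f(x)\ge\frac\mu2\norm x^2$, this implies
\begin{equation}\label{eq:close}
\norm{x_{T+1}}\le R/5.
\end{equation}
We say that a coordinate is \emph{excited at step $s$ with amplitude $a>0$} if it is zero in $x_1,\ldots,x_s$, equals $a$ in $x_{s+1}$, and receives no later noise. The coordinates $z$ and $y^0$ are excited at step $0$ with amplitude $R/2$. If $\eta_s>0$, then $y^{J_s}$ is excited at step $s$ with amplitude $\eta_s\sigma/\sqrt2$. The objective is separable, so each coordinate can be followed on its own.

We first record that weak curvature acts slowly.

\begin{lemma}\label{lem:slow}
Suppose that a coordinate with potential $\mu y^2/2$ is excited at step $s$ with amplitude $a$. If the steps with $r_t>s$ have mass at most $\Theta$, then its final value is at least $a/2$.
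\end{lemma}

\begin{proof}
Only steps with $r_t>s$ move the coordinate after its excitation. As long as all earlier values lie in $[0,a]$, such a step lowers it by an amount in $[0,\mu\eta_ta]$. These amounts sum to at most $\mu\Theta a=a/2$. The claim follows by induction.
\end{proof}

Applying the lemma to $z$ and using \eqref{eq:close}, we see that the total mass of the run exceeds $\Theta$. Let $r^\star$ be the largest index for which
\[
W^\star=\{t:r_t\ge r^\star\}
\]
has mass at least $\Theta$. By maximality,
\begin{equation}\label{eq:window}
\sum_{t:\,r_t>r^\star}\eta_t<\Theta.
\end{equation}
The main estimate says that the mass of $W^\star$ cannot be concentrated on a few levels unless the step sizes are small.

\begin{lemma}\label{lem:key}
Suppose that $\kappa=\beta/2$ and that the run is picky. Let $W\subseteq W^\star$ consist of steps with $\eta_t\ge\underline\eta>0$. Let $W_k$ be the set of its steps of level $k$, and let $h_k$ be the mass of $W_k$. Then
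\[
\underline\eta\sum_{k:\,h_k\ge16/\beta}h_k^2<\frac{10^8\,\Theta^3}{NK}.
\]
\end{lemma}

To prove this, call level $k$ \emph{heavy} if $h_k\ge16/\beta$. For a heavy level, let $\rho_k$ be a weighted median of the read indices in $W_k$. That is, $\rho_k$ is one of these indices, and the steps of $W_k$ with $r_t\le\rho_k$ have mass at least $h_k/2$, as do those with $r_t\ge\rho_k$. Say that $s\in\{0,\ldots,T\}$ is \emph{exposed} to the heavy level $k$ if
\[
s<\rho_k\qquad\text{and}\qquad\sum_{s<t<\rho_k}\eta_t\le\frac1\beta.
\]
Let $H_s$ be the sum of $h_k$ over the heavy levels to which $s$ is exposed.

\begin{lemma}\label{lem:overshoot}
In this setting, if a coordinate with potential $\phi$ is excited at step $s$ with amplitude $a$, then its final absolute value is at least $a\beta H_s/32$.
\end{lemma}

\begin{proof}
We may assume that $H_s>0$, and hence that $\beta H_s\ge16$. Write $y_t$ for the value of the coordinate in $x_t$. Let $\rho$ be the largest $\rho_k$ among the levels to which $s$ is exposed.

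\emph{The coordinate is still large at time $\rho$.} A step that reads a value in $[0,a]$ lowers the coordinate by an amount in $[0,\eta_t\beta a/2]$. The steps with $s<t<\rho$ have mass at most $1/\beta$. By induction,
\begin{equation}\label{eq:stilllarge}
a/2\le y_t\le a\qquad\text{for }s<t\le\rho.
\end{equation}

\emph{A large mass reads a large value.} Fix a level $k$ to which $s$ is exposed. We claim that the steps of $W_k$ with $y_{r_t}\ge a/2$ have mass at least $h_k/2$. If all steps of $W_k$ have $r_t>s$, then \eqref{eq:stilllarge} applies to those with $r_t\le\rho_k$, which proves the claim.

Otherwise, some step of $W_k$ has read index at most $s$. By (L1), so does every step of level less than $k$. All those steps therefore read the value zero. By (L2), each step of $W_k$ with $r_t\ge\rho_k>s$ reads exactly $a$, which again proves the claim.

Summing over the levels, the total downward movement of the coordinate is
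\[
U:=\frac\beta2\sum_t\eta_t\max\{y_{r_t},0\}\ \ge\ \frac{a\beta H_s}8\ \ge\ 2a.
\]

\emph{The overshoot persists.} At all times $y_t\ge-(U-a)$. After the excitation, only steps that read a negative value move the coordinate up. By \eqref{eq:stilllarge}, they have $r_t>\rho\ge r^\star$. By \eqref{eq:window}, they move it up by at most $\mu\Theta(U-a)=(U-a)/2$ in total. Hence
\[
y_{T+1}\le a-U+\frac{U-a}2\le-\frac U4\le-\frac{a\beta H_s}{32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Step $0$ is not exposed to any heavy level. Otherwise Lemma~\ref{lem:overshoot} would give $y^0$ a final absolute value of at least $R/4$, contradicting \eqref{eq:close}.

Thus, for each heavy level $k$, the steps $1,\ldots,\rho_k-1$ have mass greater than $1/\beta$. Take the shortest suffix of these steps with mass greater than $1/\beta$. All of its steps are exposed to $k$. They precede a step of $W$, so by pickiness their non-zero step sizes are at least $\underline\eta$. Consequently,
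\[
\sum_{s\text{ exposed to }k}\eta_s^2\ \ge\ \underline\eta/\beta.
\]
Now apply Lemma~\ref{lem:overshoot} to the distinct coordinates $y^{J_s}$. Since $H_s^2$ is at least the sum of the corresponding $h_k^2$,
\[
\frac{R^2}{25}\ \ge\ \sum_{s=1}^T\frac{\eta_s^2\sigma^2}2\cdot\frac{\beta^2H_s^2}{1024}
\ \ge\ \frac{\underline\eta\,\beta\sigma^2}{2048}\sum_{k\text{ heavy}}h_k^2.
\]
The lemma follows because $2048/25<100$ and, by \eqref{eq:params}, $R^2/(\beta\sigma^2)=10^6\Theta^3/(NK)$.
\end{proof}

\subsection{Case (i): arbitrary delays}

Here it suffices to observe that a few levels must carry a large mass.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\underline\eta=\Theta/(2T)$ and $W=\{t\in W^\star:\eta_t\ge\underline\eta\}$. The set $W$ has mass at least $\Theta/2$. There are $D$ levels, so those with $h_k\ge\Theta/(4D)$ carry mass at least $\Theta/4$. They are heavy, because $\beta\Theta/(4D)=K/(400D)\ge16$. Lemma~\ref{lem:key} gives
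\[
\frac\Theta{2T}\cdot\frac{\Theta^2}{16D}<\frac{10^8\,\Theta^3}{NK},
\]
and therefore $TD>NK/(32\cdot10^8)$.
\end{proof}

\subsection{Case (ii): a fixed delay}

Under a fixed delay, levels of mass about $\Theta/D$ are not enough. Stability on quadratics forces much of the mass into far heavier levels. We use the following form of the classical Bernstein--Walsh inequality.

\begin{lemma}\label{lem:bw}
Let $0<\bar h\le\Theta$. There is a probability measure $\pi$ on at most $D+1$ points of $[\mu,\beta]$ such that every real polynomial $P$ of degree at most $D$ satisfies
\[
P(-1/\bar h)^2\le\exp\Big(8D\big/\sqrt{\beta\bar h}\Big)\int P^2\,d\pi.
\]
\end{lemma}

\begin{proof}
The map $\lambda(\zeta)=\frac{\beta+\mu}2-\frac{\beta-\mu}4(\zeta+\zeta^{-1})$ sends the unit circle onto $[\mu,\beta]$. Choose $\theta>0$ with $\lambda(e^{-\theta})=-1/\bar h$. Since $\mu\le1/\bar h$ and $\mu\le\beta/2$,
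\[
\frac{\theta^2}2\le\cosh\theta-1=\frac{2(\mu+1/\bar h)}{\beta-\mu}\le\frac8{\beta\bar h}.
\]
The function $Q(\zeta)=\zeta^DP(\lambda(\zeta))$ is a polynomial. Hence $Q(e^{-\theta})$ is the mean of $Q$ on the unit circle under the Poisson kernel at $e^{-\theta}$. Let $\pi_0$ be the image of that probability measure under $\lambda$. Jensen's inequality gives $e^{-2D\theta}P(-1/\bar h)^2\le\int P^2d\pi_0$. Take $\pi$ to be the Gaussian quadrature rule for $\pi_0$ with $D+1$ nodes, which integrates $P^2$ exactly.
\end{proof}

Given $\bar h$, we enlarge the instance of Section~\ref{sec:instance}. For each atom $\lambda$ of $\pi$, add a noiseless coordinate with potential $\lambda y^2/2$ and initial value $\frac R2\sqrt{\pi(\{\lambda\})}$. The initial point now has norm $\sqrt3R/2\le R$. The function is still convex, $\beta$-smooth and at least $\frac\mu2\norm x^2$, so everything proved above remains valid.

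\begin{lemma}\label{lem:concentrate}
Consider a successful run on the enlarged instance under a fixed delay. Suppose that $K\ge10^6$ and
\begin{equation}\label{eq:Tsmall}
T\le\frac b{480}\sqrt{K\Theta/\bar h}.
\end{equation}
Let $h_k^\star$ be the mass of the level-$k$ steps of $W^\star$. Then the levels with $h_k^\star\ge\bar h$ carry mass at least $\Theta/2$. In particular, $\sum_{k:\,h_k^\star\ge\bar h}(h_k^\star)^2\ge\bar h\Theta/2$.
\end{lemma}

\begin{proof}
At time $t$, the added coordinate with curvature $\lambda$ equals $P_t(\lambda)$ times its initial value, where
\[
P_1=1,\qquad P_{t+1}(\lambda)=P_t(\lambda)-\eta_t\lambda P_{r_t}(\lambda).
\]
By induction, $\deg P_t\le\max_{s<t}\ell(s)\le D$. By \eqref{eq:close}, $\int P_{T+1}^2d\pi\le1$.

The numbers $P_t(-1/\bar h)$ are positive and non-decreasing in $t$. Let $q_k$ be their value after the $k$th block of steps, with $q_{-1}=q_0=1$. Each step of block $k$ reads a point that includes all blocks up to $k-2$. Hence $q_k\ge q_{k-2}(1+h_k^\star/\bar h)$. Multiplying these inequalities and applying Lemma~\ref{lem:bw},
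\[
\prod_{k=1}^D\Big(1+\frac{h_k^\star}{\bar h}\Big)\le q_Dq_{D-1}\le q_D^2\le\exp\Big(8D\big/\sqrt{\beta\bar h}\Big).
\]
Since $\ln(1+x)\ge x\ln2$ on $[0,1]$, the levels with $h_k^\star<\bar h$ carry mass at most $12D\sqrt{\bar h/\beta}$.

Let $D_0=\frac1{240}\sqrt{K\Theta/\bar h}=\frac\Theta{24}\sqrt{\beta/\bar h}$, which is at least $4$. By \eqref{eq:Tsmall}, $D\le D_0/2+1\le D_0$. Those levels therefore carry mass at most $\Theta/2$, while $W^\star$ has mass at least $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
In both parts we use the enlarged instance, work on $\mathcal E$, and derive a contradiction from a successful run.

(a) Take $\kappa=\mu$ and $\bar h=10^4b\Theta/N\le\Theta$. Condition \eqref{eq:Tsmall} reads $T\le\sqrt{NbK}/48000$, so it holds. Every $s\in W^\star$ satisfies $s\ge r^\star$. By \eqref{eq:window} and Lemma~\ref{lem:slow}, the coordinate $y^{J_s}$ retains at least half its amplitude. Each level has at most $b$ steps, so Cauchy--Schwarz and Lemma~\ref{lem:concentrate} give
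\[
\norm{x_{T+1}}^2\ge\frac{\sigma^2}8\sum_{s\in W^\star}\eta_s^2\ge\frac{\sigma^2}{8b}\sum_k(h_k^\star)^2\ge\frac{\sigma^2\bar h\Theta}{16b}=\frac{R^2}{16}.
\]
This contradicts \eqref{eq:close}.

(b) Take $\kappa=\beta/2$ and $\bar h=4\cdot10^4\,\Theta\sqrt{b/(NK)}$. The assumptions on $b$ and $K$ give $400/\beta\le\bar h\le\Theta$. Condition \eqref{eq:Tsmall} reads $T\le N^{1/4}(bK)^{3/4}/96000$, so it holds.

Let $\underline\eta=\bar h/(2b)$ and $W=\{t\in W^\star:\eta_t\ge\underline\eta\}$. Passing from $W^\star$ to $W$ removes mass at most $\bar h/2$ from each level. A level with $h_k^\star\ge\bar h$ therefore has $h_k\ge h_k^\star/2$ and is heavy. By Lemma~\ref{lem:concentrate},
\[
\underline\eta\sum_{k\text{ heavy}}h_k^2\ge\frac{\bar h}{2b}\cdot\frac{\bar h\Theta}8=\frac{10^8\,\Theta^3}{NK}.
\]
This contradicts Lemma~\ref{lem:key}.
\end{proof}

\section{A Matching Delay Sequence}

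We now prove Theorem~\ref{thm:upper}. Dividing $f$, $\sigma$ and $\epsilon$ by $\beta$ leaves $N$ and $K$ unchanged, so we assume $\beta=1$.

Stale gradients can implement a method in which the coefficient of each past gradient only grows: each increase is delivered as further samples at the old point. Every such increase also adds noise. We control this noise by nesting accelerated methods, so that each large increase is followed by a complete inner run.

\subsection{Plans and their cost}

A \emph{plan} of length $n$ consists of numbers $\gamma_{k,j}$ and $w_j$, for $1\le j\le n$ and $1\le k\le n+1$, such that
\[
\gamma_{k,j}=0\quad(k\le j),\qquad \tfrac12\le\gamma_{j+1,j}\le\cdots\le\gamma_{n+1,j}\le w_j,\qquad 2w_j\in\mathbb N.
\]
Its \emph{weight} is $H=\sum_jw_j$. We write $\Gamma_k=\sum_j\gamma_{k,j}\le H$.

An \emph{execution with noise level $\nu$} is a sequence of square-integrable random points
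\[
v_k=v_1-\sum_j\gamma_{k,j}G_j+e_k,\qquad G_j=\nabla f(v_j),\qquad e_1=0,
\]
such that $\E\norm{e_l-e_k}^2\le\nu(\Gamma_l-\Gamma_k)$ for all $k<l\le n+1$. No independence is assumed. Put
\[
u=\sum_jw_jG_j,\qquad V=\sum_jw_j^2\norm{G_j}^2.
\]
The plan has \emph{cost} $C$ if, for every convex $1$-smooth $f$, every such execution and every square-integrable random point $z$,
\begin{equation}\label{eq:cost}
\E\Big[H\big(f(v_{n+1})-f(z)\big)+\tfrac12\norm u^2+\tfrac18V-\ip u{v_1-z}\Big]\le\nu CH.
\end{equation}

\begin{lemma}\label{lem:base}
The plan of length $1$ with $\gamma_{2,1}=w_1=1/2$ has cost $1$.
\end{lemma}

\begin{proof}
By smoothness and Young's inequality,
\[
f(v_2)\le f(v_1)-\tfrac38\norm{G_1}^2+\tfrac12\ip{G_1}{e_2}+\tfrac12\norm{e_2}^2
\le f(v_1)-\tfrac5{16}\norm{G_1}^2+\tfrac32\norm{e_2}^2.
\]
By convexity, $f(v_1)-f(z)\le\ip{G_1}{v_1-z}$. Here $H=1/2$, $u=G_1/2$ and $V=\norm u^2$. The left side of \eqref{eq:cost} is therefore at most $\frac34\E\norm{e_2}^2\le\nu H$.
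\end{proof}

The next lemma accelerates a given plan.

\begin{lemma}\label{lem:nest}
Suppose there is a plan of length $n$, weight $H$ and cost $C$. For every integer $m\ge1$, there is a plan of length $mn$, weight $H'\in[m^2H/16,\,m^2H]$ and cost $mC+3m^2$.
\end{lemma}

\begin{proof}
Let $a_i=\lceil i/8\rceil$ and $A_i=a_1+\cdots+a_i$, with $A_0=0$. Then $m^2/16\le A_m\le m^2$ and $a_1^2=A_1$. Moreover,
\begin{equation}\label{eq:slack}
a_i^2\le A_i/2\qquad(i\ge2).
\end{equation}
Indeed, if $a_i=1$ then $A_i=i$, and if $a_i\ge2$ then $A_i\ge4a_i(a_i-1)$.

\emph{Construction.} Group the gradients as $G_{i,j}$, with $i\le m$ and $j\le n$, and let $u_i=\sum_jw_jG_{i,j}$. Starting from $Y_0=Z_0=0$, define the linear combinations
\[
X_i=\frac{A_{i-1}Y_{i-1}+a_iZ_{i-1}}{A_i},\qquad
Y_i=X_i+\sum_j\gamma_{n+1,j}G_{i,j},\qquad
Z_i=Z_{i-1}+a_iu_i.
\]
For $k\le n$, point number $(i-1)n+k$ of the new plan has the coefficients of $X_i+\sum_j\gamma_{k,j}G_{i,j}$. The last point has those of $Y_m$. The new weights are $a_iw_j$, so $H'=A_mH$ and $u'=Z_m$.

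Compare these combinations coefficient by coefficient. If $Y_{i-1}\le Z_{i-1}$, then $Y_{i-1}\le X_i\le Z_{i-1}$, and so $Y_i\le Z_{i-1}+u_i\le Z_i$. By induction, the coefficients never decrease and never exceed the new weights. Each gradient has coefficient at least $1/2$ at the next point. Thus we have defined a plan.

\emph{Cost.} Take an execution $(v_k,e_k)$ of the new plan with noise level $\nu$. Define
\[
x_i=v_{(i-1)n+1},\qquad y_i=v_1-Y_i+e_{in}\quad(1\le i<m),\qquad y_m=v_{mn+1},\qquad y_0=v_1.
\]
The $n$ points of group $i$, followed by $y_i$, form an execution of the old plan that starts at $x_i$ and has noise level $\nu$. For $i<m$ this uses the fact that the last perturbation repeats the preceding one. Let $V_i=\sum_jw_j^2\norm{G_{i,j}}^2$, and set
\[
\Delta_i=A_ix_i-A_{i-1}y_{i-1}-a_i(v_1-Z_{i-1}).
\]
Then $\Delta_1=0$. For $i\ge2$, the definition of $X_i$ gives
\begin{equation}\label{eq:delta}
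\Delta_i=A_{i-1}\big(e_{(i-1)n+1}-e_{(i-1)n}\big)+a_ie_{(i-1)n+1}.
\end{equation}
Apply \eqref{eq:cost} to group $i$ with the comparison point $(A_{i-1}y_{i-1}+a_iz)/A_i$. Multiply by $A_i$ and use convexity. With $F_i=f(y_i)-f(z)$, we obtain
\[
\E\Big[H(A_iF_i-A_{i-1}F_{i-1})+\tfrac{A_i}2\norm{u_i}^2+\tfrac{A_i}8V_i-\ip{u_i}{\Delta_i}-a_i\ip{u_i}{v_1-Z_{i-1}-z}\Big]\le\nu CHA_i.
\]
Sum over $i$, using $\sum_iA_iV_i\ge\sum_ia_i^2V_i=V'$, the bound $\sum_iA_i\le mA_m$, and the identity
\[
\sum_ia_i\ip{u_i}{Z_{i-1}}=\tfrac12\norm{Z_m}^2-\tfrac12\sum_ia_i^2\norm{u_i}^2.
\]
This shows that the left side of \eqref{eq:cost} for the new plan is at most
\[
\nu mCH'+\sum_{i=1}^m\E\Big[\ip{u_i}{\Delta_i}-\tfrac{A_i-a_i^2}2\norm{u_i}^2\Big]
\ \le\ \nu mCH'+\sum_{i=2}^m\frac{\E\norm{\Delta_i}^2}{A_i}.
\]
Here the term $i=1$ vanishes, and we used \eqref{eq:slack} and Young's inequality for the others. By \eqref{eq:slack} and \eqref{eq:delta}, the last sum is at most
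\[
2A_m\sum_{i=2}^m\E\norm{e_{(i-1)n+1}-e_{(i-1)n}}^2+\sum_{i=2}^m\E\norm{e_{(i-1)n+1}}^2\le(2A_m+m)\nu H'\le3m^2\nu H'.\qedhere
\]
\end{proof}

One application of the lemma gives a cost quadratic in the length. Repeated applications, with rapidly growing $m$, make it nearly linear.

\begin{corollary}\label{cor:plan}
Let $n$ be a power of two, and let $\Lambda=\log_2(2n)$. There is a plan of length $n$ with cost $C=6\Lambda n$ and weight $n^2/(32\Lambda^4)\le H\le n^2$.
\end{corollary}

\begin{proof}
Let $L=\lceil\log_2\Lambda\rceil\le\Lambda-1$ and $n_l=\min\{n,2^{2^l-1}\}$, so that $n_0=1$ and $n_L=n$. Start from Lemma~\ref{lem:base}, and apply Lemma~\ref{lem:nest} with $m_l=n_l/n_{l-1}\le2n_{l-1}$ for $l=1,\ldots,L$. Each application increases the ratio of cost to length by $3m_l/n_{l-1}\le6$. The final cost is therefore at most $(1+6L)n\le6\Lambda n$. The final weight lies between $n^2/(2\cdot16^L)$ and $n^2/2$, and $16^L\le16\Lambda^4$.
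\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the plan of Corollary~\ref{cor:plan}. Let $1/\eta$ be the smallest even integer that is at least $120\Lambda nN/K+40\Lambda n^2$. The delay sequence consists of $E=\lceil2K/H\rceil$ epochs. An epoch starts at an iterate $v_1$ and proceeds as follows.
\begin{enumerate}
\item For $k=1,\ldots,n$: for each $j\le k$, deliver $\lfloor\gamma_{k+1,j}/\eta\rfloor-\lfloor\gamma_{k,j}/\eta\rfloor$ stochastic gradients computed at $v_j$. Call the resulting iterate $v_{k+1}$.
\item For each $j$, deliver further gradients computed at $v_j$, until their total number is the integer $w_j/\eta$. The resulting iterate $v_1^+$ starts the next epoch.
\end{enumerate}

\emph{Length and depth.} Each epoch has $H/\eta$ steps and $n$ distinct read indices. Read indices strictly increase along a $\prec$-chain, so $D\le nE$. Since $H\le n^2\le K$, we have $EH\le3K$. Hence
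\[
D\le\frac{3Kn}H\le\frac{96\Lambda^4K}n,\qquad T=\frac{EH}\eta\le360\Lambda\,(Nn+Kn^2).
\]

\emph{One epoch.} All iterates are square-integrable, because $\nabla f$ is Lipschitz and the noise has bounded variance. The points $v_1,\ldots,v_{n+1}$ follow the plan up to sampling noise and rounding.

For $k<l$ we have $\Gamma_l-\Gamma_k\ge1/2\ge\eta n$. The number of steps between $v_k$ and $v_l$ is thus at most $(\Gamma_l-\Gamma_k)/\eta+n\le2(\Gamma_l-\Gamma_k)/\eta$. Their noise terms are martingale differences. The rounding part of $e_l-e_k$ has squared norm at most $\eta^2(\sum_j\norm{G_j})^2\le4\eta^2nV$. Therefore
\[
\E\norm{e_l-e_k}^2\le4\eta\sigma^2(\Gamma_l-\Gamma_k)+8\eta^2n\,\E V,
\]
and the epoch is an execution with noise level $\nu=4\eta\sigma^2+16\eta^2n\,\E V$. Our choice of $\eta$ ensures $16\eta^2nCH\le1/16$. So \eqref{eq:cost} with $z=x_\star$ gives
\begin{equation}\label{eq:epoch}
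\E\Big[H\big(f(v_{n+1})-f(x_\star)\big)+\tfrac12\norm u^2+\tfrac1{16}V-\ip u{v_1-x_\star}\Big]\le24\Lambda n\eta\sigma^2H.
\end{equation}

No rounding error remains at the end of the epoch. Thus $v_1^+=v_1-u+\zeta$, where $\zeta$ is $-\eta$ times the sum of the epoch's noise vectors. It satisfies $\E\ip\zeta{v_1-x_\star}=0$ and $\E\norm\zeta^2\le\eta\sigma^2H$. Since $\norm u^2\le nV$, we also have $-\ip\zeta u\le V/16+4n\norm\zeta^2$. Expanding $\norm{v_1^+-x_\star}^2$ and using \eqref{eq:epoch}, we get
\[
H\,\E\big[f(v_{n+1})-f(x_\star)\big]\le\tfrac12\E\norm{v_1-x_\star}^2-\tfrac12\E\norm{v_1^+-x_\star}^2+30\Lambda n\eta\sigma^2H.
\]

\emph{All epochs.} Summing, the expected error of $v_{n+1}$, averaged over the epochs, is at most
\[
\frac{R^2}{2EH}+30\Lambda n\eta\sigma^2\le\frac\epsilon4+\frac\epsilon4.
\]
By Markov's inequality, one of these iterates is $\epsilon$-optimal with probability at least $1/2$.
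\end{proof}

\section{Discussion}

When $N\ge K^{3/2}$, Theorems~\ref{thm:main} and~\ref{thm:upper} determine, up to logarithms, the best number of samples that a picky run can achieve at each depth between $\sqrt K$ and $cK$. They also separate implicit from explicit momentum. Both reach depth about $\sqrt K$, but within picky runs the implicit kind needs about $\sqrt K$ times as many samples.

Three questions remain open. For a fixed delay, the threshold $\tau\asymp N/K$ is sharp, but beyond it we only place the optimal slowdown of picky runs between $\varrho^{3/4}$ and $\varrho$. For step sizes that may increase, our lower bound covers fixed delays only. Finally, like the guarantee of Picky SGD, our bounds concern the iterates themselves, and we do not prove them for averages formed afterwards.

\end{document}
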